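# The Approximation Threshold of Content Promotion with Targeted Network Diffusion

Claude

*Autonomous unpublished manuscript*

Lin et al. (2021) approximate the candidate generation and promotion (CGP) problem within $1-\frac1e$ for a homogeneous population. We determine how much of this guarantee survives when users have different preferences and the platform targets its promotion inside a network. The platform selects at most $K$ contents. Each promotion opportunity carries up to $L$ distinct contents and directs each of them to a user chosen from a menu. For every fixed $L\ge1$, we prove that it is NP-hard to exceed the ratio

$$\beta_L=\mathbb E\left[1-\exp\left(-\min\left\{1,\frac{L}{1+\mathrm{Poi}(L)}\right\}\right)\right]$$

by any constant. Here $\beta_1\approx0.4463$, $\beta_2\approx0.5033$, and $\beta_L<1-\frac1e$ for all $L$. The bound holds for the network version of their diffusion model, with no time decay and a polynomial horizon. We match it with a randomized polynomial-time $(\beta_L-\epsilon)$-approximation for arbitrary monotone submodular content rewards given by value oracles. The algorithm also applies when the contents carried by an opportunity must form a union of $L$ independent sets of a matroid. Its analysis rests on a strengthening of matroid contention resolution from the expected share of an element to every continuous nondecreasing concave function of that share.

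*Key words*: Online content, Network diffusion, Hardness of approximation, Submodular maximization, Contention resolution

## 1. Introduction

A content platform makes two decisions. It first narrows a large corpus to a short list of candidates, and it then divides its promotion slots among them. A promoted content earns direct adoptions and further adoptions through imitation. Lin et al. (2021) call the joint decision the CGP problem. In their model, all users are interchangeable. They solve the second stage exactly, show that its value is submodular in the candidate set, and obtain the ratio $1-\frac1e$ from the greedy algorithm. Their first direction for future work is to let users differ in their preferences.

Once users differ, the platform must also decide whom to target. Each stage is then a hard problem in its own right. Choosing candidates for many user segments contains maximum coverage, and choosing the recipients of a content is influence maximization. This raises three questions. Can the two stages be optimized together so that the factor $1-\frac1e$ is paid only once? If not, do their losses multiply? How does the answer depend on the number of slots?

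In this study, we answer all three for a targeted version of the CGP problem. Define

$$\phi(s)=1-e^{-\min\{1,s\}},\qquad \beta_L=\mathbb E\,\phi\!\left(\frac{L}{1+N}\right),\quad N\sim\mathrm{Poi}(L).\tag{1}$$

Unless $\mathrm{NP}=\mathrm{RP}$, the supremum of the ratios achievable in randomized polynomial time is exactly $\beta_L$.

Formula (1) has a simple reading. An efficient first stage cannot prevent a candidate from meeting a Poisson number of rivals in a segment. The candidate is left with a fraction $s=\min\{1,L/(1+N)\}$ of the slots it needs, and an efficient second stage turns these into a fraction $1-e^{-s}$ of its value. The mean of $s$ is $1-L^Le^{-L}/L!$, which is the threshold of maximum multi-coverage (Barman et al. 2021). As Table 1 shows, $\beta_L$ lies strictly between $1-\frac1e$ and the product of the two separate losses.

**Table 1. The threshold and the product of the two losses**

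| $L$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| $\beta_L$ | 0.4463 | 0.5033 | 0.5288 | 0.6321 |
| $(1-\frac1e)(1-L^Le^{-L}/L!)$ | 0.3996 | 0.4610 | 0.4905 | 0.6321 |

### 1.1. Contribution and organization

- **A lower bound below $1-\frac1e$.** For every fixed $L$, approximating the targeted problem within $\beta_L+\epsilon$ is NP-hard (Theorem 1). The hard instances are explicit. All contents share one network and one imitative coefficient, and they differ only in which segments like them. The bound concerns the targeted extension, not the single-population problem.
- **Contention resolution for concave rewards.** Under any matroid, Poisson requests of load $\lambda$ can be given feasible shares that every risk-averse requester weakly prefers to the share $1/(1+\mathrm{Poi}(\lambda))$ (Theorem 2). One rule serves all concave utilities at once, and the bound is tight.
- **A matching algorithm.** We achieve $\beta_L-\epsilon$ in expectation for monotone submodular rewards given by value oracles (Theorem 3).

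Section 2 reviews earlier work, and Section 3 states the problem. Section 4 proves the lower bound. Sections 5 and 6 develop the sharing rule and the algorithm. Section 7 concludes.

## 2. Literature Review

Three lines of research are relevant.

### 2.1. Online content promotion

Lin et al. (2021) and its journal version (Lin et al. 2024) obtain $1-\frac1e$ for a single population. Kempe et al. (2003) obtain the same ratio for seeding one content in a network. Du et al. (2017) and Lakhotia and Kempe (2019) promote several products under shared exposure constraints, but do not limit the number of products promoted. Without that limit, our problem is submodular maximization over a matroid and admits the ratio $1-\frac1e$ (Calinescu et al. 2011).

### 2.2. Submodular maximization and its limits

Two-stage submodular maximization (Balkanski et al. 2016) also selects a short list first. There, each objective picks from the list separately, so the objectives do not compete for capacity.

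Our reduction nests two set systems of the kind introduced by Feige (1998) and extended to concave coverage by Dudycz et al. (2020) and Barman et al. (2021). The curve $1-e^{-s}$ is the known trade-off between budget and value for a single submodular function; see Feldman and Kuhnle (2025).

Our algorithm adapts the approximate-or-separate method of Buchbinder et al. (2025), which builds on the inequalities of Nemhauser and Wolsey (1981) and the Poisson clocks of Calinescu et al. (2007). We refine those inequalities by assigning a value to each impression, because different impressions of one content receive different shares.

### 2.3. Contention resolution

Chekuri et al. (2014) show that an element can be retained with probability $(1-e^{-\lambda})/\lambda$ under a matroid of load $\lambda\le1$. Chekuri et al. (2024) obtain $1-L^Le^{-L}/L!$ for $L$-fold matroid unions. These are the values that Theorem 2 gives for the utility $x$, and for the utility $\min\{1,Lx\}$ at load $L$. A bound on the mean share alone would lead only to the second row of Table 1.

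The sequential procedure in our proof uses the exchange mappings of Adamczyk and Włodarczyk (2018). The new step is the analysis of the distribution of its acceptance probability, conditional on the requests.

## 3. Problem Setup

### 3.1. Targeted CGP problem

Let $\mathcal V$ be the corpus and let $1\le K\le|\mathcal V|$. There is a finite set $\mathcal G$ of promotion *opportunities*. Each $g\in\mathcal G$ has a menu of users and a matroid $M_g$ on $\mathcal V$, given by an independence oracle. An *impression* is a triple $i=(v,g,u)$, where $u$ is in the menu of $g$. We write $\mathcal I$ for the set of all impressions, $\mathcal I_v$ for those of content $v$, and $\mathcal I_{v,g}$ for those of $v$ at $g$.

A plan $S\subseteq\mathcal I$ is feasible if it satisfies three constraints.

- **Capacity.** At most $K$ contents appear in $S$.
- **Novelty.** $|S\cap\mathcal I_{v,g}|\le1$ for all $v$ and $g$.
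- **Slots.** For each $g$, the contents that appear at $g$ form a union of $L$ independent sets of $M_g$.

The platform maximizes

$$R(S)=\sum_{v\in\mathcal V}f_v(S\cap\mathcal I_v),$$

where each $f_v$ is monotone and submodular with $f_v(\emptyset)=0$. Let $\mathrm{OPT}$ be the optimal value.

The basic case is that of *plain slots*. Each $M_g$ is uniform of rank one, so an opportunity carries any $L$ distinct contents. Suppose that a segment has $k$ such opportunities, and let $x_v$ be the fraction of their $kL$ slots given to $v$. The constraints become $\sum_vx_v\le1$ and $x_v\le1/L$. These are constraints (4c) and (4d) of Lin et al. (2021) for fresh contents, except that slots may stay empty. Other matroids express eligibility or diversity rules.

### 3.2. Diffusion model

The algorithm needs no particular diffusion model. The lower bound uses the following network version of the online diffusion model (ODM) of Lin et al. (2021).

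Each impression $(v,g,u)$ in the plan independently makes $u$ adopt $v$ with probability $p_{v,u}$. Then $T$ rounds of imitation follow. In each round, a non-adopter adopts $v$ with probability $q_v$ times the fraction of the users she follows who have already adopted it. A user who follows nobody never imitates. The reward $f_v$ is the expected final number of adopters. When everyone follows the whole population, this is the imitation rule of the ODM with discount factor $\gamma=1$.

These rewards are monotone and submodular, by the argument of Kempe et al. (2003). Sample in advance the outcome of every impression. For each user and round, also sample a random followed user and a coin of bias $q_v$. Given these samples, the final adopters are the union of the sets reached from the individual impressions.

### 3.3. Preliminaries

Let $P(M)$ be the independence polytope of a matroid $M$, and write $P_g=P(M_g)$. Write $f(i\mid B)=f(B\cup\{i\})-f(B)$. The multilinear extension $F(\boldsymbol x)$ is the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. We use two known facts.

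**FACT 1** (matroid union; Schrijver 2003, Chapter 42). *The unions of $L$ independent sets of a matroid $M$ on $\mathcal V$ form a matroid with polytope $[0,1]^{\mathcal V}\cap L\,P(M)$.*

Replace each $v$ at $g$ by the parallel elements $\mathcal I_{v,g}$, and take the direct sum over $g$. This shows that the plans satisfying the novelty and slot constraints form a matroid $\mathcal M$, with polytope

$$P(\mathcal M)=\Big\{\boldsymbol x\ge0:\ x(\mathcal I_{v,g})\le1\ \ \forall v,g,\quad \big(x(\mathcal I_{v,g})\big)_{v\in\mathcal V}\in LP_g\ \ \forall g\Big\}.\tag{2}$$

**FACT 2** (lossless rounding; Chekuri et al. 2010). *Given $\boldsymbol x\in P(M)$, one can sample in polynomial time an independent set $S$ with $\mathbb E\,\mathbf 1_S=\boldsymbol x$ and $\mathbb Ef(S)\ge F(\boldsymbol x)$ for every submodular $f$.*

We also use the identity $\mathbb E[Nh(N)]=\mu\,\mathbb Eh(N+1)$ for $N\sim\mathrm{Poi}(\mu)$.

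## 4. Lower Bound

In this section, we prove the main hardness result.

**THEOREM 1.** *For every fixed integer $L\ge1$ and every $\epsilon>0$, it is NP-hard to approximate the targeted CGP problem within $\beta_L+\epsilon$. This holds with plain slots under the network ODM with $p_{v,u}\in\{0,1\}$, $q_v=1$, and $T$ polynomial in the instance size. A randomized polynomial-time algorithm with this expected ratio would imply $\mathrm{NP}=\mathrm{RP}$.*

The building block is a set system in which a perfect cover is hard to distinguish from Poisson coverage. It is a form of the constructions of Feige (1998) and Barman et al. (2021). Appendix A proves the version we need.

**LEMMA 1.** *Fix an integer $\lambda\ge1$, a number $\eta\in(0,1)$, and a nondecreasing concave $\psi:[0,\infty)\to[0,1]$. There is a polynomial-time map from Boolean formulas to an integer $k$ and an indexed family of subsets of a universe $\Omega$ with the following properties.*

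*(i) Each set contains a fraction $\lambda/k$ of $\Omega$.*

*(ii) If the formula is satisfiable, some $k$ sets cover every element exactly $\lambda$ times.*

*(iii) If it is unsatisfiable, then for any $j\le k$ sets, the numbers $N_\omega$ of these sets containing $\omega$ satisfy*

$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\psi(N_\omega)\le\mathbb E\,\psi\big(\mathrm{Poi}(\lambda j/k)\big)+\eta.$$

*Proof of Theorem 1:* Fix a small $\eta>0$. We apply Lemma 1 twice to the same formula.

The *outer* system uses $\lambda=L$ and

$$\psi(x)=\frac xL\,\phi\!\left(\frac Lx\right),\qquad\psi(0)=0.$$

This is a perspective of the concave function $\phi$, so it is concave. Being also nonnegative on $[0,\infty)$, it is nondecreasing. It is at most 1 because $\phi(s)\le s$. The Poisson identity gives $\mathbb E\psi(\mathrm{Poi}(L))=\beta_L$. Denote the universe of this system by $\Omega$ and its integer by $K$.

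The *inner* system uses $\lambda=1$ and the function $\min\{x,1\}$. Denote its integer by $k$ and its number of sets by $d$. If the formula is unsatisfiable, any $j\le k$ inner sets cover at most a fraction $\phi(j/k)+\eta$ of the inner universe.

**Construction.** The contents are the outer sets, and the capacity is $K$. For each $\omega\in\Omega$, create a separate segment as follows.

- There is one *hub* for each inner set. Hubs follow nobody.
- There are $\lceil k/\eta\rceil$ *followers* for each inner element. They follow the hubs whose sets contain that element. The number $m_0$ of followers in a segment thus satisfies $k\le\eta m_0$.
- There are $k$ opportunities with plain slots. Their menu consists of the hubs of the segment.

For a user $u$ of segment $\omega$, put $p_{v,u}=1$ if the outer set $v$ contains $\omega$, and $p_{v,u}=0$ otherwise. Put $q_v=1$ and $T=\lceil d\ln(1/\eta)\rceil$.

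**Satisfiable formulas.** Select the $K$ contents given by (ii). Each segment likes exactly $L$ of them. Use its $k$ opportunities to show these $L$ contents to the $k$ hubs of an inner cover. For each of these contents, every follower then follows an adopting hub. She fails to adopt with probability at most $(1-1/d)^T\le\eta$. Hence

$$\mathrm{OPT}\ge(1-\eta)\,Lm_0|\Omega|.\tag{3}$$

**Unsatisfiable formulas.** Consider a feasible plan and a segment $\omega$. Let $N_\omega$ be the number of contents in the plan that the segment likes. Other contents gain no adopters there. Suppose that a liked content $v$ receives $j_v$ impressions in the segment. The novelty and slot constraints give $j_v\le k$ and $\sum_vj_v\le Lk$.

Only targeted hubs and their followers can adopt. Thus the number of adopters of $v$ in the segment is at most

$$j_v+m_0\big(\phi(j_v/k)+\eta\big)\le m_0\big(\phi(j_v/k)+2\eta\big).$$

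By concavity and monotonicity of $\phi$, the segment contributes at most $m_0(L\psi(N_\omega)+2\eta N_\omega)$. The average of $N_\omega$ is at most $L$ by (i). The average of $\psi(N_\omega)$ is at most $\beta_L+\eta$ by (iii). Therefore

$$\mathrm{OPT}\le(\beta_L+3\eta)\,Lm_0|\Omega|.\tag{4}$$

Choose $\eta$ so that $(\beta_L+3\eta)/(1-\eta)<\beta_L+\epsilon/2$. The reward of a plan can be computed exactly, since a follower adopts with probability $1-(1-a)^T$, where $a$ is the fraction of her hubs that adopt. Inequalities (3) and (4) now give NP-hardness.

An algorithm with expected ratio $\beta_L+\epsilon$ exceeds $(\beta_L+\epsilon/2)\mathrm{OPT}$ with probability at least $\epsilon/2$. It therefore decides satisfiability with one-sided error. □

## 5. Sharing Capacity under a Matroid

With plain slots, competing contents can divide an opportunity equally. A general matroid has no fixed groups of competitors among which to divide. In this section, we show that it nevertheless offers shares that are as good for every concave utility.

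**THEOREM 2.** *Let $M$ be a matroid on $\mathcal V$, let $\lambda>0$, and let $\boldsymbol z\in\lambda P(M)$. There is a map $\boldsymbol X:\mathbb Z_{\ge0}^{\mathcal V}\to[0,1]^{\mathcal V}$ with the following properties.*

*(i) $(n_vX_v(\boldsymbol n))_{v\in\mathcal V}\in P(M)$ for every $\boldsymbol n$.*

*(ii) Let the counts $n_j\sim\mathrm{Poi}(z_j)$ be independent, and let $N\sim\mathrm{Poi}(\lambda)$. For every $v$ with $z_v>0$ and every continuous nondecreasing concave $\chi:[0,1]\to\mathbb R$,*

$$\mathbb E\,\chi\big(X_v(\boldsymbol n+\mathbf 1_v)\big)\ \ge\ \mathbb E\,\chi\!\left(\frac1{1+N}\right).\tag{5}$$

Here $n_v$ counts the requests for $v$, and $X_v$ is the share given to each of them. The bound is tight. For a single element with $z_v=\lambda$, property (i) forces $X_v(n+1)\le1/(1+n)$.

We first record how the load can be reduced when an element is accepted. Throughout, a contracted element remains in the ground set as a loop. The lemma is a fractional form of the exchange argument of Adamczyk and Włodarczyk (2018), and it is proved in Appendix B.

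**LEMMA 2.** *Let $\boldsymbol z\in\lambda P(M)$. For each $j$ with $z_j>0$, there is a vector $\boldsymbol z^{(j)}\le\boldsymbol z$ in $\lambda P(M/j)$ such that*

$$\sum_jz_j\big(z_v-z_v^{(j)}\big)\le\lambda z_v\quad\text{for all }v.$$

*Proof of Theorem 2:* Discard the elements with $z_v=0$ and give them share zero. The proof has three steps.

**1. The sharing rule.** Consider a procedure that reads requests one at a time. It maintains an independent set $W$ and a vector $\boldsymbol b\in[0,1]^{\mathcal V}$ such that $(z_vb_v)_v\in\lambda P(M/W)$. Initially, $W=\emptyset$ and $\boldsymbol b=\mathbf 1$.

A request for $j$ is accepted with probability $b_j$. In that case, $j$ joins $W$ and $\boldsymbol b$ becomes $\boldsymbol b^{(j)}$, where $(z_vb_v^{(j)})_v$ is the vector that Lemma 2 provides for $(z_vb_v)_v$ in $M/W$. A rejected request changes nothing. In every state,

$$0\le b_v^{(j)}\le b_v,\qquad\sum_jz_jb_j\big(b_v-b_v^{(j)}\big)\le\lambda b_v.\tag{6}$$

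Elements spanned by $W$ have $b_j=0$. Hence $W$ stays independent, and no element is accepted twice.

Given $\boldsymbol n$, feed the requests to the procedure in uniformly random order. Let $X_v(\boldsymbol n)$ be the probability that a given request for $v$ is accepted, and let it be zero if $n_v=0$. Then $(n_vX_v(\boldsymbol n))_v$ is the expected indicator vector of the final set $W$. This proves (i).

Fix $v$, and generate the order by giving each request an independent uniform position in $[0,1]$. Conditioning on the position $t$ of the additional request for $v$ yields

$$X_v(\boldsymbol n+\mathbf 1_v)=\int_0^1Y_t(\boldsymbol n)\,dt.\tag{7}$$

Here $Y_t(\boldsymbol n)$ is the expected final value of $b_v$ when each request of $\boldsymbol n$ is kept independently with probability $t$ and the kept requests are fed in uniformly random order.

**2. A bound for each position.** We claim that, for $t\in(0,1)$ and every $\chi$ as in the theorem,

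$$\mathbb E\,\chi(Y_t(\boldsymbol n))\ge\mathbb E\,\chi\big((1-t)^N\big).\tag{8}$$

Generate $\boldsymbol n$ by independent Poisson processes with rates $z_j$ on an auxiliary time interval $\tau\in[0,1]$. Keep each point with probability $t$, and feed the kept points in order of $\tau$. Let $Z_\tau$ be the expectation of $b_v$ at time $\tau$, conditional on the Poisson points up to $\tau$. This expectation averages over the keeping and acceptance coins only. Given $\boldsymbol n$, the order of the points is uniform, so

$$Z_0=1,\qquad Y_t(\boldsymbol n)=\mathbb E[Z_1\mid\boldsymbol n].$$

The process $Z$ is constant between points. At a point of type $j$, it falls by $t\Delta_j$, where $\Delta_j$ is the conditional expectation of $b_j(b_v-b_v^{(j)})$ just before that point. Writing $Z$ for the value before the jump, (6) gives

$$0\le\Delta_j\le Z,\qquad\sum_jz_j\Delta_j\le\lambda Z.\tag{9}$$

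Define

$$H(\tau,x)=\mathbb E\,\chi\big(x(1-t)^{\mathrm{Poi}(\lambda(1-\tau))}\big).$$

This function is concave and nondecreasing in $x$, and

$$\partial_\tau H(\tau,x)=\lambda\big[H(\tau,x)-H(\tau,(1-t)x)\big].$$

If $Z>0$, then $Z-t\Delta_j$ is a convex combination of $Z$ and $(1-t)Z$, with weight $\Delta_j/Z$ on the latter. Concavity and (9) therefore imply

$$\begin{aligned}\sum_jz_j\big[H(\tau,Z)-H(\tau,Z-t\Delta_j)\big]&\le\sum_j\frac{z_j\Delta_j}{Z}\big[H(\tau,Z)-H(\tau,(1-t)Z)\big]\\&\le\partial_\tau H(\tau,Z).\end{aligned}$$

If $Z=0$, the first and last expressions both vanish. The derivative of $\mathbb EH(\tau,Z_\tau)$ is the expectation of the last expression minus the first, so it is nonnegative. Hence

$$\mathbb E\chi(Z_1)\ge H(0,1)=\mathbb E\chi\big((1-t)^N\big).$$

Jensen's inequality gives $\mathbb E\chi(Y_t)\ge\mathbb E\chi(Z_1)$, which proves (8).

**3. Combining the positions.** The variables $(1-t)^N$ all decrease with the same $N$. This allows the usual comparison with a comonotone sum. Let $a\in(0,1]$, and write $a=1/(1+\kappa)=\int_0^1(1-t)^\kappa dt$ with real $\kappa\ge0$. By (7) and (8),

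$$\begin{aligned}\mathbb E\min\{X_v(\boldsymbol n+\mathbf 1_v),a\}&\ge\int_0^1\mathbb E\min\{Y_t,(1-t)^\kappa\}\,dt\\&\ge\int_0^1\mathbb E\,(1-t)^{\max\{N,\kappa\}}\,dt=\mathbb E\min\left\{\frac1{1+N},a\right\}.\end{aligned}$$

Every piecewise linear interpolant of $\chi$ is a constant plus a nonnegative combination of the functions $\min\{x,a\}$. These interpolants approximate $\chi$ uniformly, so (5) follows. □

## 6. A Matching Algorithm

In this section, we show that Theorem 1 is tight, even for general rewards and matroids.

**THEOREM 3.** *Suppose that the monotone submodular functions $f_v$ are given by value oracles and the matroids $M_g$ by independence oracles. For every integer $L\ge1$ and every $\epsilon\in(0,1)$, a randomized algorithm returns a feasible plan with expected reward at least $(\beta_L-\epsilon)\mathrm{OPT}$. Its running time is polynomial in the instance size and $1/\epsilon$.*

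The algorithm replaces the rewards by separable concave surrogates, for which both stages can be handled. It then corrects the surrogates using queries to the true rewards.

Delete the impressions $(v,g,u)$ for which $v$ is a loop of $M_g$. Every remaining impression is feasible on its own. Unless all rewards are zero, we may scale them so that the largest reward of a single impression is 1. Then $\mathrm{OPT}\ge1$. Put $\delta=\epsilon/2$.

### 6.1. Parameterized second-stage problem

Let $Q$ be the polytope of all $\boldsymbol\xi=(\boldsymbol y,\boldsymbol z,\boldsymbol w)\in\mathbb R^{\mathcal V}\times\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$ such that

$$\begin{gathered}\delta/|\mathcal V|\le y_v\le1,\qquad\sum_vy_v\le K,\qquad0\le w_i\le z_i,\\z(\mathcal I_{v,g})\le y_v,\qquad\big(z(\mathcal I_{v,g})\big)_{v\in\mathcal V}\in LP_g,\end{gathered}$$

for all $v$, $g$ and $i$. We read $y_v$ as the probability of selecting $v$, $z_i$ as the probability of using impression $i$, and $w_i$ as the reward credited to $i$.

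Fix $\boldsymbol\xi\in Q$. For $i\in\mathcal I_v$, put $\theta_i=z_i/y_v$ and $c_i=w_i/y_v$. Let $\theta_{v,g}$ and $c_{v,g}$ be their sums over $\mathcal I_{v,g}$, so that $0\le c_{v,g}\le\theta_{v,g}\le1$. When $n_v$ copies of each content $v$ are present, the second-stage problem at $g$ is

$$U_g(\boldsymbol n)=\max\Big\{\sum_vn_vc_{v,g}\,\phi(s_v):\ \boldsymbol s\in[0,1]^{\mathcal V},\ (n_v\theta_{v,g}s_v)_v\in LP_g\Big\}.\tag{10}$$

The first property below is the counterpart of the submodularity theorem of Lin et al. (2021).

**LEMMA 3.** *The set function $V\mapsto U_g(\mathbf 1_V)$ is submodular, and $U_g$ is concave in $\boldsymbol n$.*

*Proof of Lemma 3:* Let $r$ be the rank function of $M_g$. For $\boldsymbol\pi\ge0$, the matroid greedy algorithm gives

$$\hat r(\boldsymbol\pi):=\max_{\boldsymbol x\in P_g}\boldsymbol\pi\cdot\boldsymbol x=\int_0^\infty r(\{v:\pi_v>a\})\,da.$$

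Submodularity of $r$ therefore implies

$$\hat r(\boldsymbol\pi\vee\boldsymbol\pi')+\hat r(\boldsymbol\pi\wedge\boldsymbol\pi')\le\hat r(\boldsymbol\pi)+\hat r(\boldsymbol\pi').$$

A vector $\boldsymbol x\ge0$ lies in $LP_g$ exactly when $\boldsymbol\pi\cdot\boldsymbol x\le L\hat r(\boldsymbol\pi)$ for all $\boldsymbol\pi\ge0$. By the minimax theorem,

$$U_g(\boldsymbol n)=\inf_{\boldsymbol\pi\ge0}\Big\{L\hat r(\boldsymbol\pi)+\sum_vn_vG_v(\pi_v)\Big\},\quad G_v(\pi)=\max_{0\le s\le1}\{c_{v,g}\phi(s)-\pi\theta_{v,g}s\}.$$

This is an infimum of affine functions of $\boldsymbol n$, so it is concave.

Now take prices $\boldsymbol\pi$ for $V$ and $\boldsymbol\pi'$ for $V'$. Use $\boldsymbol\pi\vee\boldsymbol\pi'$ for $V\cup V'$ and $\boldsymbol\pi\wedge\boldsymbol\pi'$ for $V\cap V'$. The sum of the two $\hat r$ terms does not increase. A content in both sets contributes the same total as before. A content in exactly one set contributes no more, because $G_v$ is nonincreasing. Taking infima proves submodularity. □

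**LEMMA 4.** *Let $V$ be obtained by rounding $\boldsymbol y$ with Fact 2 in the uniform matroid of rank $K$. Then*

$$\mathbb E\sum_gU_g(\mathbf 1_V)\ge\beta_L\,w(\mathcal I).$$

*Proof of Lemma 4:* Fix $g$, and omit it from $\theta_{v,g}$ and $c_{v,g}$. By Fact 2 and Lemma 3, $\mathbb EU_g(\mathbf 1_V)$ is at least the expectation of $U_g$ under independent $\mathrm{Bernoulli}(y_v)$ counts.

A concave function $h$ satisfies $h(n)\le h(0)+n(h(1)-h(0))$ at every integer $n\ge0$. Hence replacing a $\mathrm{Bernoulli}(y_v)$ count by a $\mathrm{Poi}(y_v)$ count cannot increase the expectation. It remains to bound $\mathbb EU_g(\boldsymbol n)$ for independent $n_v\sim\mathrm{Poi}(y_v)$.

Keep each copy of $v$ with probability $\theta_v$, and let $n'_v$ count the kept copies. These counts are independent and Poisson, with mean vector $(y_v\theta_v)_v\in LP_g$. Apply Theorem 2 with $\lambda=L$, and put $s'_v=\min\{1,LX_v(\boldsymbol n')\}$. Then $(n'_vs'_v)_v\in LP_g$. Define

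$$s_v=\frac{\mathbb E[n'_vs'_v\mid\boldsymbol n]}{n_v\theta_v},$$

with $s_v=0$ when the denominator is zero.

Since $\mathbb E[n'_v\mid\boldsymbol n]=n_v\theta_v$, the number $s_v$ is a weighted average of the values of $s'_v$. Thus $\boldsymbol s\in[0,1]^{\mathcal V}$, and $\boldsymbol s$ is feasible in (10) by convexity of $LP_g$. Jensen's inequality gives

$$n_v\theta_v\,\phi(s_v)\ge\mathbb E[n'_v\phi(s'_v)\mid\boldsymbol n].$$

Contents with $\theta_v=0$ have $c_v=0$ and can be omitted. By the Poisson identity and (5) with $\chi(x)=\phi(Lx)$,

$$\mathbb EU_g(\boldsymbol n)\ge\sum_v\frac{c_v}{\theta_v}\mathbb E[n'_v\phi(s'_v)]=\sum_vy_vc_v\,\mathbb E\phi\big(LX_v(\boldsymbol n'+\mathbf 1_v)\big)\ge\beta_L\sum_vw(\mathcal I_{v,g}).$$

Summing over $g$ completes the proof. □

### 6.2. From surrogate rewards to true rewards

Nothing in $Q$ ties the credits $\boldsymbol w$ to the functions $f_v$. The link is provided by the linear functions

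$$\ell_{v,A,B}(\boldsymbol\xi)=y_vf_v(B)+\sum_{i\in A}\big(z_if_v(i\mid B)-w_i\big),\qquad A,B\subseteq\mathcal I_v.\tag{11}$$

**LEMMA 5.** *There is a point $\boldsymbol\xi^\circ\in Q$ with $w^\circ(\mathcal I)=(1-\delta)\mathrm{OPT}$ at which every function (11) is nonnegative.*

*Proof of Lemma 5:* Let $O$ be an optimal plan. Let $\boldsymbol y^*$ indicate its contents, and put $\boldsymbol z^*=\mathbf 1_O$. Order each set $O\cap\mathcal I_v$ arbitrarily, and let $w_i^*$ be the marginal value of $i$ given its predecessors. Put $w_i^*=0$ outside $O$. Then $0\le w_i^*\le z_i^*$ and $w^*(\mathcal I)=\mathrm{OPT}$. By submodularity and monotonicity,

$$w^*(A)\le f_v(O\cap A)\le f_v(B)+\sum_{i\in O\cap A}f_v(i\mid B).$$

Thus (11) is nonnegative at $\boldsymbol\xi^*$ for the contents of $O$, and it is zero for the others. It is also nonnegative at $(\mathbf 1/|\mathcal V|,\boldsymbol0,\boldsymbol0)$. The point

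$$\boldsymbol\xi^\circ=(1-\delta)\boldsymbol\xi^*+\delta(\mathbf 1/|\mathcal V|,\boldsymbol0,\boldsymbol0)$$

lies in $Q$ and has the required properties. □

Algorithm 1 turns any point of $Q$ into a feasible plan. It also returns a linear function that measures the error in the credits.

**Algorithm 1. Rounding with feedback**

**Input:** $\boldsymbol\xi\in Q$. **Result:** a plan $S$ and a linear function $h$.

1. Round $\boldsymbol y$ to a set $V$ with $|V|\le K$, using Fact 2.
2. For each $g$, solve (10) with $\boldsymbol n=\mathbf 1_V$. For $v\in V$, give every $i\in\mathcal I_{v,g}$ the resulting share $s_i=s_v$. Put $s_i=0$ for the other contents.
3. Put $x_i=\theta_is_i$. Round $\boldsymbol x$ to an independent set $S$ of $\mathcal M$, using Fact 2.
4. Draw $t$ uniformly from $[0,1]$. For $v\in V$, let $A_v(t)=\{i\in\mathcal I_v:s_i>1-t\}$. Let $B_v(t)$ contain each $i\in A_v(t)$ independently with probability $1-e^{-\theta_i(t-1+s_i)}$.
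5. Return $S$ and the function
$$h(\boldsymbol\xi')=\beta_L\,w'(\mathcal I)+e^{t-1}\sum_{v\in V}\frac{\ell_{v,A_v(t),B_v(t)}(\boldsymbol\xi')}{y_v}.$$

The denominators in Step 5 come from the input point, so $h$ is linear in $\boldsymbol\xi'$. By (2) and (10), $\boldsymbol x\in P(\mathcal M)$. The rounding preserves marginals, so $S$ uses only contents of $V$ and is feasible.

**LEMMA 6.** *Algorithm 1 satisfies $\mathbb ER(S)\ge\mathbb Eh(\boldsymbol\xi)$.*

*Proof of Lemma 6:* Condition on $V$, and fix $v\in V$. Give each $i\in\mathcal I_v$ a Poisson clock of rate $\theta_i$ that runs during $(1-s_i,1]$. The clocks start at different times and all stop together. At time $t$, the running clocks are those of $A_v(t)$, and the set of clocks that have rung has the law of $B_v(t)$.

Let $\Gamma(t)=\mathbb Ef_v(B_v(t))$. Then $\Gamma(0)=0$ and, except at finitely many times,

$$\Gamma'(t)=\mathbb E\sum_{i\in A_v(t)}\theta_if_v(i\mid B_v(t)).$$

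By (11),

$$\Gamma(t)+\Gamma'(t)=\sum_{i\in A_v(t)}c_i+\frac{\mathbb E\,\ell_{v,A_v(t),B_v(t)}(\boldsymbol\xi)}{y_v}.$$

Multiply by $e^{t-1}$ and integrate over $[0,1]$. Since $\int_{1-s}^1e^{t-1}dt=\phi(s)$ for $s\in[0,1]$, we obtain

$$\Gamma(1)=\sum_{i\in\mathcal I_v}c_i\phi(s_i)+\int_0^1e^{t-1}\frac{\mathbb E\,\ell_{v,A_v(t),B_v(t)}(\boldsymbol\xi)}{y_v}\,dt.$$

The set $B_v(1)$ contains each $i$ independently with probability $1-e^{-x_i}\le x_i$. By monotonicity, $F_v(\boldsymbol x)\ge\Gamma(1)$. Summing over $v\in V$ and applying Fact 2 gives

$$\mathbb E[R(S)\mid V]\ge\sum_gU_g(\mathbf 1_V)+\mathbb E[h(\boldsymbol\xi)\mid V]-\beta_Lw(\mathcal I).$$

Take expectations and apply Lemma 4. □

### 6.3. Algorithm and analysis

We update $\boldsymbol\xi$ by the online gradient method of Zinkevich (2003). The diameter of $Q$ is at most $D=\sqrt{|\mathcal V|+2|\mathcal I|}$. Since $f_v\le|\mathcal I|$ and $y_v\ge\delta/|\mathcal V|$, every coefficient of $h$ has absolute value at most $2|\mathcal V||\mathcal I|/\delta$. Hence $\|\nabla h\|\le C:=2D|\mathcal V||\mathcal I|/\delta$.

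**Algorithm 2. Targeted CGP algorithm**

1. Put $J=\lceil(CD/\delta)^2\rceil$ and $\nu=D/(C\sqrt J)$. Choose any $\boldsymbol\xi_1\in Q$.
2. For $j=1,\dots,J$, run Algorithm 1 on $\boldsymbol\xi_j$ to obtain $S_j$ and $h_j$. Let $\boldsymbol\xi_{j+1}$ be the Euclidean projection of $\boldsymbol\xi_j+\nu\nabla h_j$ onto $Q$.
3. Return the best of $S_1,\dots,S_J$.

*Proof of Theorem 3:* Projection does not increase the distance to $\boldsymbol\xi^\circ$. Therefore

$$\|\boldsymbol\xi_{j+1}-\boldsymbol\xi^\circ\|^2\le\|\boldsymbol\xi_j-\boldsymbol\xi^\circ\|^2+2\nu\big(h_j(\boldsymbol\xi_j)-h_j(\boldsymbol\xi^\circ)\big)+\nu^2C^2.$$

Sum over $j$ and apply Lemma 5. On every sample path,

$$\frac1J\sum_jh_j(\boldsymbol\xi_j)\ge\frac1J\sum_jh_j(\boldsymbol\xi^\circ)-\frac{CD}{\sqrt J}\ge\beta_L(1-\delta)\mathrm{OPT}-\delta.$$

Lemma 6, applied conditionally on the earlier iterations, gives $\mathbb ER(S_j)\ge\mathbb Eh_j(\boldsymbol\xi_j)$. Since $\mathrm{OPT}\ge1$,

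$$\mathbb E\max_jR(S_j)\ge(\beta_L-2\delta)\mathrm{OPT}=(\beta_L-\epsilon)\mathrm{OPT}.$$

There are polynomially many iterations. Problem (10) and the projection are convex programs over polytopes with polynomial-time separation oracles. The ellipsoid method solves them to exponentially small error (Grötschel et al. 1988). These errors, and those from representing real numbers, are absorbed by a slightly smaller $\delta$. The sharing rule of Theorem 2 appears only in the analysis and is never computed. □

## 7. Conclusion

For every fixed $L$, the targeted CGP problem with monotone submodular rewards has approximation threshold $\beta_L$, unless $\mathrm{NP}=\mathrm{RP}$. The guarantee $1-\frac1e$ thus does not extend to targeted promotion for any fixed number of slots, although it is recovered as that number grows. The threshold exceeds the product of the two stage losses because a content that loses slots to its rivals gives up its least valuable ones.

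Two directions remain. First, the lower bound uses many rounds of imitation without decay, and the threshold may be higher for a single round or under strong decay. Second, our matroids act separately on each opportunity. We do not know whether $\beta_1$ is achievable when one arbitrary matroid constrains all impressions jointly.

## References

Adamczyk, M. and Włodarczyk, M. (2018). Random order contention resolution schemes. In *FOCS*.

Balkanski, E., Mirzasoleiman, B., Krause, A., and Singer, Y. (2016). Learning sparse combinatorial representations via two-stage submodular maximization. In *ICML*.

Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. In *STACS*. arXiv:2010.00970.

Brualdi, R. A. (1969). Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167.

Buchbinder, N., Naor, J., and Wajc, D. (2025). Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605.

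Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766.

Chekuri, C., Song, J., and Zhang, W. (2024). Contention resolution for the $\ell$-fold union of a matroid via the correlation gap. In *SOSA*.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

Chekuri, C., Vondrák, J., and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6):1831–1879.

Du, N., Liang, Y., Balcan, M.-F., Gomez-Rodriguez, M., Zha, H., and Song, L. (2017). Scalable influence maximization for multiple products in continuous-time diffusion networks. *Journal of Machine Learning Research*, 18.

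Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. (2020). Tight approximation for proportional approval voting. In *IJCAI*.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Feldman, M. and Kuhnle, A. (2025). Bicriteria submodular maximization. arXiv:2507.10248.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD*.

Lakhotia, K. and Kempe, D. (2019). Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (2021). Content promotion for online content platforms with network diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

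Nemhauser, G. L. and Wolsey, L. A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11:279–301.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix A: Proofs in Section 4

An instance of $h$-ary label cover consists of a regular $h$-uniform hypergraph, a label set $\Sigma$, and a map $\pi_{E,a}:\Sigma\to\{1,\dots,\rho\}$ for each edge $E$ and vertex $a\in E$. A labeling of the vertices *strongly* satisfies $E$ if all $h$ projected labels agree. It *weakly* satisfies $E$ if the projected labels of two distinct vertices agree.

**FACT 3** (Barman et al. 2021, Proposition 3.2 of the arXiv version). *For every integer $h\ge2$ and every $\zeta>0$, there is a constant $\rho$ for which it is NP-hard to distinguish the following cases: some labeling strongly satisfies every edge; no labeling weakly satisfies more than a fraction $\zeta$ of the edges.*

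*Proof of Lemma 1:* Put $\alpha=\eta/3$, $h=\lceil\lambda^2/\alpha\rceil$ and $\zeta=\alpha^3/h^2$. Reduce the formula to an instance of Fact 3, and let $k$ be its number of vertices.

The universe consists of the pairs $(E,\boldsymbol b)$, where $E$ is an edge and $\boldsymbol b\in\mathbb Z_h^\rho$. There is one set for each vertex $a$ and label $\sigma$. It contains $(E,\boldsymbol b)$ exactly when $a$ is the $l$-th vertex of $E$ for some $l$ and

$$b_{\pi_{E,a}(\sigma)}-l\in\{0,\dots,\lambda-1\}\pmod h.$$

The construction has polynomial size because $h$ and $\rho$ are constants.

*Proof of (i).* By regularity, each vertex lies in a fraction $h/k$ of the edges. For each such edge, the set contains a fraction $\lambda/h$ of the pairs.

*Proof of (ii).* Take the $k$ sets of a labeling that strongly satisfies every edge. On an edge with common projected label $r$, exactly $\lambda$ positions $l$ satisfy the condition on $b_r-l$.

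*Proof of (iii).* The $j$ chosen sets assign a list of labels to each vertex. Let $n_E$ be the total length of the lists on $E$. By regularity, the average of $n_E$ is $hj/k\le h$. Thus at most a fraction $\alpha$ of the edges have $n_E>h/\alpha$.

Call $E$ *colliding* if $n_E\le h/\alpha$ and two distinct vertices of $E$ have listed labels with the same projection. Choose a uniformly random label from each nonempty list. This weakly satisfies each colliding edge with probability at least $(\alpha/h)^2$. Hence at most a fraction $\zeta h^2/\alpha^2=\alpha$ of the edges collide.

On any remaining edge, each projected label comes from only one vertex. For uniform $\boldsymbol b$, the number of chosen sets containing $(E,\boldsymbol b)$ is therefore $\sum_rm_rB_r$. Here the $B_r$ are independent $\mathrm{Bernoulli}(\lambda/h)$ variables, and the nonnegative integers $m_r$ sum to $n_E$.

If $B^1,\dots,B^m$ are independent copies of $B_r$, concavity gives

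$$\psi\Big(x+\sum_{l=1}^mB^l\Big)\ge\frac1m\sum_{l=1}^m\psi(x+mB^l)\qquad\text{for all }x\ge0.$$

So replacing each $m_rB_r$ by a sum of $m_r$ independent copies can only increase the expectation of $\psi$. The average of $\psi$ on this edge is thus at most

$$\mathbb E\psi\big(\mathrm{Bin}(n_E,\lambda/h)\big)\le\mathbb E\psi\big(\mathrm{Poi}(\lambda n_E/h)\big)+\frac{n_E\lambda^2}{h^2}.$$

Here we used that $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ have total variation distance at most $np^2$.

The function $\mu\mapsto\mathbb E\psi(\mathrm{Poi}(\mu))$ is concave, since its second derivative is an expected second difference of $\psi$. Average over all edges, and use $0\le\psi\le1$ on the exceptional ones. The result is at most

$$\mathbb E\psi\big(\mathrm{Poi}(\lambda j/k)\big)+\frac{\lambda^2}{h}+2\alpha\le\mathbb E\psi\big(\mathrm{Poi}(\lambda j/k)\big)+\eta.\qquad\square$$

## Appendix B: Proofs in Section 5

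*Proof of Lemma 2:* Write $\boldsymbol z=\lambda\sum_k\mu_k\mathbf 1_{I_k}$, where the sets $I_k$ are independent and the weights $\mu_k\ge0$ sum to 1. Extend each $I_k$ to a base $B_k$.

By Brualdi (1969), for each pair $(l,k)$ there is a bijection $\sigma_{lk}:B_l\to B_k$ that fixes $B_l\cap B_k$ and makes $B_k-\sigma_{lk}(j)+j$ a base for every $j\in B_l$. In particular, $I_k\setminus\{\sigma_{lk}(j)\}$ does not contain $j$ and is independent in $M/j$. For $z_j>0$, define

$$\boldsymbol z^{(j)}=\lambda\sum_k\mu_k\sum_{l:\,j\in I_l}\frac{\lambda\mu_l}{z_j}\,\mathbf 1_{I_k\setminus\{\sigma_{lk}(j)\}}.$$

The weights $\lambda\mu_l/z_j$ in the inner sum add up to 1. Hence $\boldsymbol z^{(j)}\le\boldsymbol z$ and $\boldsymbol z^{(j)}\in\lambda P(M/j)$. Finally, each $\sigma_{lk}$ is injective, so

$$\sum_jz_j\big(z_v-z_v^{(j)}\big)=\lambda^2\sum_{k:\,v\in I_k}\mu_k\sum_l\mu_l\,\big|\{j\in I_l:\sigma_{lk}(j)=v\}\big|\le\lambda^2\sum_{k:\,v\in I_k}\mu_k=\lambda z_v.\qquad\square$$
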